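# Sharp oracle rules for distributed quantile regression processes with few quantile levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ observations are spread over $S$ machines, a quantile regression process can be estimated by fitting $K$ quantile levels on each machine, averaging, and interpolating. Volgushev, Chao and Cheng showed that this matches the full-sample estimator if $S=o(N^{1/2}/\log N)$ and $K\gg N^{1/(2\eta)}$, where $\eta$ is the smoothness in the quantile level. We show that the polynomial cost in $K$ can be shared among the machines if they fit different levels. In linear models of fixed dimension, a one-round multilevel procedure is asymptotically equivalent to the full-sample process if and only if $S=o(N^{1/2})$, $SK\gg N^{1/(2\eta)}$ and $K\gg(\log N)^3$. For pointwise equivalence, the last condition becomes $K\gg(\log N)^2$. In this range of $S$, the conditions on $K$ are necessary for every procedure built from $SK$ local fits, even if the levels are chosen sequentially. The saving extends to spline models.

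## 1. Introduction

Large data sets are often stored on many machines and analyzed by divide and conquer: each machine computes an estimator, and a master averages the results. For quantile regression this raises two questions of cost. How finely may the data be split? And, since a conditional distribution is described by a continuum of quantiles, how many regressions must each machine run?

Let $Q(x;\tau)$ be the conditional $\tau$-quantile of $Y$ given $X=x$. We model it as $Z(x)^\top\beta(\tau)$, with $Z(x)\in\mathbb R^m$ and $\tau\in\mathcal T=[\tau_L,\tau_U]\subset(0,1)$. The *oracle estimator*, computed from all $N$ i.i.d. observations, is
$$
\hat\beta_{or}(\tau)=\arg\min_{b\in\mathbb R^m}\sum_{i=1}^N\rho_\tau\{Y_i-Z(X_i)^\top b\},\qquad \rho_\tau(u)=(\tau-\mathbf 1\{u\le0\})u .
$$
Split the data into $S$ sub-samples of size $n=N/S$. Let $\hat\beta^s(\tau)$ be the same estimator on sub-sample $s$, and put $\bar\beta=S^{-1}\sum_s\hat\beta^s$.

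Volgushev, Chao and Cheng (2019), henceforth VCC, compute $\bar\beta$ on a grid of $K$ levels and project it onto splines in $\tau$. For fixed $m$, their estimator has the same limit as the oracle if $S=o(N^{1/2}/\log N)$ and $K\gg N^{1/(2\eta)}$. They also show that it needs $S=o(N^{1/2})$ and, whatever the value of $S$, $K\gg N^{1/(2\eta)}$. Adding machines therefore never reduces the number of regressions per machine.

Our first contribution is a procedure without this limitation. All machines fit a coarse common grid, and each fine detail of $\tau\mapsto\beta(\tau)$ is assigned to a small group of machines. As in VCC, there is one round of communication and only ordinary regression quantiles are sent. Once $S\ge N^{1/(2\eta)}$, any $K\gg(\log N)^3$ suffices. We also remove the logarithmic gap in the condition on $S$.

Our second contribution is a matching lower bound on $K$. It covers every rule for choosing the levels and every way of combining the fits. Table 1 summarizes the results for fixed $m$.

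| | Machines | Fits per machine |
|---|---|---|
| VCC, process | $S=o(N^{1/2}/\log N)$ | $K\gg N^{1/(2\eta)}$ |
| This paper, process | $S=o(N^{1/2})$ | $K\gg N^{1/(2\eta)}/S+(\log N)^3$ |
| This paper, pointwise | $S=o(N^{1/2})$ | $K\gg N^{1/(2\eta)}/S+(\log N)^2$ |

*Table 1. Sufficient conditions for the oracle rule. In the last two rows, the condition on $S$ is necessary for our estimator, and the condition on $K$ is then necessary for every scheme based on local fits.*

The telescoping idea behind the procedure comes from multilevel Monte Carlo (Heinrich and Sindambiwe, 1999; Giles, 2008; Giles, Nagapetyan and Ritter, 2017). That different sampling points for different curves can beat a common grid is known for noisy functional data (Cai and Yuan, 2011). On a single machine, Neocleous and Portnoy (2008) study interpolation between quantile levels, and Chernozhukov, Fernández-Val and Melly (2022) make successive fits cheaper. Chen, Liu and Zhang (2019) and Tan, Battey and Zhou (2022) relax the restriction on $S$ at a fixed level by exchanging other statistics over several rounds; see also Li and Wang (2026) for other local summaries. Such messages lie outside the cost model of VCC, which we adopt. We know of no earlier oracle rule for the process with polylogarithmic $K$, and of no lower bound on $K$ that holds for all schemes.

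Section 2 describes the procedure and Section 3 states the results. The proofs are in Appendices A–C.

**Notation.** We write $Z=Z(X)$, $\|\cdot\|$ for the Euclidean norm, and $a_N\gg b_N$ if $a_N/b_N\to\infty$. Among several minimizers we take the one of smallest norm. The sub-exponential norm is $\|V\|_{\psi_1}=\inf\{a>0:\mathbb E e^{\|V\|/a}\le2\}$. For $\eta\ge2$ and $k=\lceil\eta\rceil-1$, let $|g|_\eta$ be the largest of $\|g'\|_\infty,\dots,\|g^{(k)}\|_\infty$ and the $(\eta-k)$-Hölder constant of $g^{(k)}$. Constants $C,c_0>0$ may change from line to line and do not depend on $N,S,K$.

## 2. A multilevel procedure for the quantile process

Fix a polynomial degree $r\ge1$ and a resolution cap $\Gamma\in[1,\sqrt n]$. Let $\lambda$ be the power of two in $[\log_2N,2\log_2N)$. For $N\ge4$ and $K\ge(3r+2)\lambda$, set
$$
G=\Big\lfloor\min\Big\{\frac K{(3r+2)\lambda},\Gamma\Big\}\Big\rfloor,\qquad d=\big\lfloor\log_2\min\{S,\Gamma/G\}\big\rfloor,\qquad j_*=d+\log_2\lambda .
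$$
Then $d+1\le\lambda$, and
$$
G\asymp\min\{K/\log N,\Gamma\},\qquad G2^d\le\Gamma,\qquad G2^{j_*}\asymp\min\{SK,\Gamma\log N\}. \tag{2.1}
$$

Divide $\mathcal T$ into $G2^j$ equal intervals, the *cells of generation $j$*. They are half-open, except for the last one. The *nodes* of a cell are $r+1$ equidistant points, including both endpoints. Let $\Pi_jg$ be the piecewise polynomial of degree at most $r$ that interpolates $g$ at the nodes of generation $j$. Write $\Pi_*=\Pi_{j_*}$, and
$$
\Delta_j=\Pi_{j+1}-\Pi_j\quad(1\le j\le d),\qquad \Delta_{d+1}=\Pi_*-\Pi_{d+1}.
$$
Thus $\Pi_*=\Pi_1+\sum_{j=1}^{d+1}\Delta_j$.

Each $\tau$ has an *address* $w(\tau)\in\{0,1\}^d$. Its $j$th digit records whether the generation-$j$ cell containing $\tau$ is the left or the right half of its parent. The algorithm has three steps.

1. Label the machines with words in $\{0,1\}^d$, using each word at least $\lfloor S2^{-d}\rfloor$ times. For $j\le d$, let $\mathcal S_j(\tau)$ be the set of machines whose label first differs from $w(\tau)$ in position $j$. Let $\mathcal S_{d+1}(\tau)$ be the set of machines with label $w(\tau)$.
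2. Machine $s$ computes and sends $\hat\beta^s$ at the nodes of generation 1. For each $j$, it also does so at the nodes needed to evaluate $\Delta_j\hat\beta^s$ on $\{\tau:s\in\mathcal S_j(\tau)\}$.
3. The master returns
$$
\tilde\beta(\tau)=\Pi_1\bar\beta(\tau)+\sum_{j=1}^{d+1}\frac1{|\mathcal S_j(\tau)|}\sum_{s\in\mathcal S_j(\tau)}\Delta_j\hat\beta^s(\tau). \tag{2.2}
$$

For every $\tau$,
$$
\mathcal S_1(\tau),\dots,\mathcal S_{d+1}(\tau)\ \text{ partition }\{1,\dots,S\},\qquad |\mathcal S_j(\tau)|\ge S2^{-j-1}. \tag{2.3}
$$

Each machine performs at most $K$ fits. Indeed, for $j\le d$ the set $\{\tau:s\in\mathcal S_j(\tau)\}$ consists of $G$ cells of generation $j$, each needing $2r+1$ fits. For $j=d+1$ it consists of $G$ cells of generation $d$, each needing $r\lambda+1$ fits. Together with the $2rG+1$ common nodes, the total is at most
$$
(2r+1)G(d+1)+(r+1)G\lambda\le K .
$$

The logarithmic thresholds have a simple interpretation. A detail of generation $j$ has variance of order $1/(nG2^j)$ on one machine, and it is averaged over about $S2^{-j}$ machines. Each of up to $\log N$ generations thus contributes $1/(NG)$. With $G\asymp K/\log N$, the total is $(\log N)^2/(NK)$. Uniformity in $\tau$ costs one more logarithm.

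## 3. Theoretical analysis

We use the regularity conditions of VCC.

- **(A1)** $\|Z\|\le\xi$, and the eigenvalues of $\mathbb E[ZZ^\top]$ lie in $[1/M,M]$.
- **(A2)** $Y$ has a conditional density $f(y|x)$ that is differentiable in $y$, with $f\le\bar f$ and $|f'|\le\overline{f'}$.
- **(A3)** $f(Q(x;\tau)|x)\ge f_{\min}>0$ for all $x$ and all $\tau\in\mathcal T$.

Our lower bounds apply to the following class of procedures. A *$K$-scheme* makes at most $SK$ queries $(s,\tau)\in\{1,\dots,S\}\times(0,1)$ and receives $\hat\beta^s(\tau)$ in reply. Each query may depend on all earlier replies and on independent randomization. The queries may be divided unevenly among the machines. The output is any measurable function of the replies and the randomization. Both $\tilde\beta$ and the estimator of VCC are $K$-schemes.

### 3.1. Linear models of fixed dimension

Fix $m$, $\eta\ge2$, $c$ and the constants in (A1)–(A3). Let $\mathscr P$ be the class of models that satisfy these conditions and
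$$
Q(x;\tau)=Z(x)^\top\beta(\tau)\quad(\tau\in\mathcal T),\qquad \max_k|\beta_k|_\eta\le c .
$$
Taking $\eta\ge2$ loses no generality, because $|\partial_\tau^2Q|\le\overline{f'}/f_{\min}^3$ and $\beta(\tau)=\mathbb E[ZZ^\top]^{-1}\mathbb E[ZQ(X;\tau)]$.

For lower bounds and necessary conditions we assume that the class is not degenerate: $\xi\ge\sqrt m$, $f_{\min}<1<c$, and $\bar f,\overline{f'}$ exceed a constant determined by $\mathcal T$ (see Section C.1).

**Theorem 3.1.** *Let $S=o(N/\log N)$. Along every sequence of models in $\mathscr P$, and for any deterministic finite sets $\mathcal T'\subset\mathcal T$,*
$$
\max_{\tau\in\mathcal T'}\|\bar\beta(\tau)-\hat\beta_{or}(\tau)\|=O_P\Big(\frac SN+\frac{S^{1/4}\log(1+|\mathcal T'|)}{N^{3/4}}\Big). \tag{3.1}
$$
*Suppose also that $r\ge\eta-1$, $\Gamma=\sqrt n$ and $K\ge(3r+2)\lambda$, and put*
$$
b_N=\frac SN+\frac{S^{1/4}\log N}{N^{3/4}}+(SK)^{-\eta}.
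$$
*Then, for any deterministic $\tau_N\in\mathcal T$,*
$$
\sup_{\tau\in\mathcal T}\|\tilde\beta(\tau)-\hat\beta_{or}(\tau)\|=O_P\Big(b_N+\frac{(\log N)^{3/2}}{\sqrt{NK}}\Big), \tag{3.2}
$$
$$
\|\tilde\beta(\tau_N)-\hat\beta_{or}(\tau_N)\|=O_P\Big(b_N+\frac{\log N}{\sqrt{NK}}\Big). \tag{3.3}
$$

Compared with Theorem 3.1 of VCC, the approximation error is governed by the total number of fits $SK$ rather than by $K$, and $S\log N/N$ has become $S/N$. The procedure needs only an upper bound on $\eta$. The next result shows that none of the terms involving $K$ can be avoided.

**Theorem 3.2.** *Let $S\le N^{1-\gamma}$ for some $\gamma>0$. There are $a,\kappa>0$ such that the following holds for all large $N$, all $K\ge1$ and every $K$-scheme $\check\beta$. Write $e=\check\beta-\beta$ and $\delta_N=(SK)^{-1}+N^{-\kappa}$. For some model in $\mathscr P$,*
$$
P\Big(\sup_{|\tau-\tau'|\le\delta_N}\|e(\tau)-e(\tau')\|\ge a\Big\{(SK)^{-\eta}+\frac{(\log N)^{3/2}}{\sqrt{NK}}\Big\}\Big)\ge\frac14 .
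$$
*For some model in $\mathscr P$ and some deterministic $\tau,\tau'\in\mathcal T$ with $|\tau-\tau'|\le\delta_N$,*
$$
P\Big(\|e(\tau)-e(\tau')\|\ge a\Big\{(SK)^{-\eta}+\frac{\log N}{\sqrt{NK}}\Big\}\Big)\ge\frac14 .
$$

The bounds concern increments because the oracle's error is itself of order $N^{-1/2}$, while its increments over short distances are $o_P(N^{-1/2})$. They are minimax bounds, so the unfavorable model may depend on $N$.

We say that $\check\beta$ satisfies the *process oracle rule* if
$$
\sup_{\tau\in\mathcal T}\|\check\beta(\tau)-\hat\beta_{or}(\tau)\|=o_P(N^{-1/2})
$$
along every sequence in $\mathscr P$. It satisfies the *pointwise oracle rule* if this holds with the supremum replaced by the value at an arbitrary deterministic sequence $\tau_N$, which is not known to the scheme.

**Corollary 3.3 (Oracle rules).** *Let $r\ge\eta-1$, $\Gamma=\sqrt n$ and $K\ge(3r+2)\lambda$. The estimator $\tilde\beta$ satisfies the process oracle rule if and only if*
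$$
S=o(N^{1/2}),\qquad SK\gg N^{1/(2\eta)},\qquad K\gg(\log N)^3. \tag{3.4}
$$
*It satisfies the pointwise oracle rule if and only if (3.4) holds with $(\log N)^2$ in place of $(\log N)^3$. For any $K\ge1$ and $S\le N^{1-\gamma}$, the two conditions involving $K$ are necessary for every $K$-scheme to satisfy the respective rule.*

**Remark 3.4.** Under (3.4) and a fixed model, $\sqrt N(\tilde\beta-\beta)$ has the same Gaussian limit in $\ell^\infty(\mathcal T)^m$ as the oracle process. The bound (3.1) also closes the gap for the estimators of VCC. Their bound for the projection estimator (Theorem A.1 there) depends on $S$ only through the left side of (3.1). Hence their Corollaries 3.3 and 3.4 hold with $S=o(N^{1/2})$ as the sufficient condition.

### 3.2. Spline approximation models

Let $X$ have a density on $[0,1]$ that is bounded away from zero and infinity. Let $Z$ be $\sqrt m$ times a B-spline basis of fixed degree with equidistant knots, where $m$ may grow with $N$. Then (A1) holds with $\xi\asymp\|Z(x)\|\asymp\sqrt m$, and the oracle rate at a point is $v_N=\sqrt{m/N}$. Define
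$$
\gamma_N(\tau)=\arg\min_b\mathbb E\big[(Z^\top b-Q(X;\tau))^2f(Q(X;\tau)|X)\big],\qquad c_m=\sup_{x,\tau}|Z(x)^\top\gamma_N(\tau)-Q(x;\tau)| .
$$

**Theorem 3.5.** *Assume (A2), (A3), $c_m=o(v_N)$, and $|Q(x_0;\cdot)|_\eta\le c$ for some $\eta>2$. Suppose that*
$$
S=o\Big(\min\Big\{\frac{\sqrt{N/m}}{(\log N)^2},\frac N{m^2(\log N)^{10}}\Big\}\Big), \tag{3.5}
$$
*and take $r\ge\eta-1$ and $\Gamma=\sqrt{n/m}\,(\log N)^{-3}$. If*
$$
SK\gg(N/m)^{1/(2\eta)}\qquad\text{and}\qquad K\gg(\log N)^3,
$$
*then $\sup_{\tau}|Z(x_0)^\top(\tilde\beta-\hat\beta_{or})(\tau)|=o_P(v_N)$. The pointwise version holds with $(\log N)^2$ in place of $(\log N)^3$. For splines of degree zero, these conditions on $K$ are necessary for any $K$-scheme to have the respective property along all such sequences of models.*

Condition (3.5) is the one VCC use for splines, and we do not improve it. Their requirement on the number of levels in this setting is $K\gg(N/m)^{1/(2\eta)}$ on every machine.

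## Appendix A. Bounds for one sub-sample

We use two standard inequalities, both for $t\ge1$. First, for a uniformly bounded VC-subgraph class $\mathcal F$ with envelope $F$,
$$
P\Big(\sup_{g\in\mathcal F}|(\mathbb P_n-P)g|>C\big\{\|F\|_{L_2(P)}\sqrt{t/n}+t/n\big\}\Big)\le e^{-t}. \tag{A.1}
$$
Here $\mathbb P_n$ is the empirical measure, and $C$ depends only on the bound and the VC index. This combines Theorem 2.14.1 of van der Vaart and Wellner (1996) with Talagrand's inequality (Massart, 2000).

Second, independent centered variables $V_i$ with $\|V_i\|_{\psi_1}\le a_i$ satisfy
$$
P\Big(\Big|\sum_iV_i\Big|>C\Big\{\Big(t\sum_ia_i^2\Big)^{1/2}+t\max_ia_i\Big\}\Big)\le2e^{-t}; \tag{A.2}
$$
see Vershynin (2018, Theorem 2.8.1).

Consider a model in $\mathscr P$ and the estimator $\hat\beta$ from one sample of size $n$. Put
$$
\zeta_\tau(b)=Z(\mathbf 1\{Y\le Z^\top b\}-\tau),\qquad \mu_\tau(b)=\mathbb E\zeta_\tau(b),\qquad J_\tau=\mathbb E[ZZ^\top f(Q(X;\tau)|X)].
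$$
Define the linear approximation and the truncated error by
$$
U(\tau)=-J_\tau^{-1}\mathbb P_n\zeta_\tau(\beta(\tau)),\qquad W(\tau)=(\hat\beta-\beta)(\tau)\,\mathbf 1\{\|(\hat\beta-\beta)(\tau)\|<1\}.
$$
The truncation is needed because $Y$ may have no moments.

**Lemma A.1.** *For $t\ge1$,*
$$
P\Big(\sup_\tau\min\{\|\hat\beta(\tau)-\beta(\tau)\|,1\}>C\sqrt{t/n}\Big)\le e^{-t}. \tag{A.3}
$$
*For $\tau_0\in\mathcal T$ and $h\in[n^{-1/2},1]$,*
$$
\Big\|\sup_{|\tau-\tau_0|\le h}\|W(\tau)-U(\tau_0)\|\Big\|_{\psi_1}\le C\sqrt{h/n}. \tag{A.4}
$$

*Proof.* Any $m+1$ of the $Z_i$ are linearly dependent, and the responses have conditional densities. So, almost surely, no $b$ fits more than $m$ observations exactly. The subgradient condition then gives
$$
\|\mathbb P_n\zeta_\tau(\hat\beta(\tau))\|\le m\xi/n\quad\text{for all }\tau. \tag{A.5}
$$
By (A1)–(A3), the eigenvalues of $J_\tau$ are at least $f_{\min}/M$, both $\beta(\tau)$ and $J_\tau$ are Lipschitz in $\tau$, and
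$$
\|\mu_\tau(b)-J_\tau(b-\beta(\tau))\|\le C\|b-\beta(\tau)\|^2. \tag{A.6}
$$
For a unit vector $u$, the map $z\mapsto u^\top\mu_\tau(\beta(\tau)+zu)$ is nondecreasing. With (A.6), this yields
$$
\|\mu_\tau(b)\|\ge c_0\min\{\|b-\beta(\tau)\|,1\}.
$$
Let $\nu(b)=(\mathbb P_n-P)[Z\mathbf 1\{Y\le Z^\top b\}]$ and $\bar\nu=(\mathbb P_n-P)Z$, so that $\mathbb P_n\zeta_\tau(b)=\mu_\tau(b)+\nu(b)-\tau\bar\nu$. By (A.1), $\sup_b\|\nu(b)\|+\|\bar\nu\|\le C\sqrt{t/n}$ with probability at least $1-e^{-t}$. Together with (A.5), this proves (A.3).

Now let $1\le t\le c_0n$ with $c_0$ small. On the event just described there is no truncation. Moreover, for $|\tau-\tau_0|\le h$,
$$
\|\hat\beta(\tau)-\beta(\tau_0)\|\le\delta:=C(h+\sqrt{t/n}).
$$
Apply (A.1) with the envelope $\xi\mathbf 1\{|Y-Z^\top\beta(\tau_0)|\le\xi\delta\}$. With probability at least $1-e^{-t}$,
$$
\sup_{\|b-\beta(\tau_0)\|\le\delta}\|\nu(b)-\nu(\beta(\tau_0))\|\le C(\sqrt{t\delta/n}+t/n).
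$$
We have the identity
$$
\begin{aligned}
J_{\tau_0}\{W(\tau)-U(\tau_0)\}={}&(J_{\tau_0}-J_\tau)W(\tau)+\{J_\tau W(\tau)-\mu_\tau(\hat\beta(\tau))\}+\mathbb P_n\zeta_\tau(\hat\beta(\tau))\\
&-\{\nu(\hat\beta(\tau))-\nu(\beta(\tau_0))\}+(\tau-\tau_0)\bar\nu .
\end{aligned}
$$
Hence, with probability at least $1-2e^{-t}$, the supremum in (A.4) is at most
$$
C\{h\sqrt{t/n}+t/n+\sqrt{t\delta/n}\}\le Ct\sqrt{h/n}.
$$
For $t>c_0n$ the last bound is trivial, because $W$ and $U$ are bounded. ∎

The next lemma removes the logarithm from the condition on $S$. Franguridi, Gafarov and Wüthrich (2020) derive an explicit second-order bias of order $1/n$. We need a bound on the actual expectation under (A1)–(A3) alone. The proof uses the fact that deleting an observation does not reverse the sign of its residual; compare Proposition 3.1 of Gibbs, Cherian and Candès (2025).

**Lemma A.2.** $\sup_\tau\|\mathbb EW(\tau)\|\le C/n$.

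*Proof.* Fix $\tau$ and drop it from the notation. Add an independent observation $(X,Y)$, and let $\hat\beta^+$ be the estimator from all $n+1$ observations.

Suppose $Y\ne Z^\top\hat\beta^+$. We claim that $Y-Z^\top\hat\beta$ has the same strict sign as $Y-Z^\top\hat\beta^+$. Otherwise some $b$ on the segment from $\hat\beta^+$ to $\hat\beta$ satisfies $Y=Z^\top b$. By convexity, the loss of $b$ on the first $n$ observations is at most that of $\hat\beta^+$. Its loss on the new observation is strictly smaller. This contradicts the optimality of $\hat\beta^+$.

By exchangeability, $P(Y=Z^\top\hat\beta^+)\le m/(n+1)$. Evaluate $\zeta$ at the new observation. Exchangeability and (A.5) give $\|\mathbb E\zeta(\hat\beta^+)\|\le m\xi/(n+1)$. Therefore
$$
\|\mathbb E\mu(\hat\beta)\|=\|\mathbb E\zeta(\hat\beta)\|\le\frac{2m\xi}{n+1}.
$$
Finally, (A.6) and $\|\mu\|\le\xi$ imply $\|\mu(\hat\beta)-JW\|\le C\min\{\|\hat\beta-\beta\|,1\}^2$. By (A.3), the right side has expectation at most $C/n$. ∎

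## Appendix B. Proofs of the upper bounds

The value $\Pi_jg(\tau)$ is a weighted sum of the values of $g$ at the nodes of the cell containing $\tau$. The weights sum to one, and their absolute values sum to at most a constant depending on $r$. Since $\Pi_j$ reproduces polynomials of degree $r\ge\eta-1$, Taylor's theorem gives
$$
\|\Pi_jg-g\|_\infty\le C|g|_\eta(G2^j)^{-\eta}. \tag{B.1}
$$

### B.1. The cost of using different levels

**Lemma B.1.** *Let $W^1,\dots,W^S$ be i.i.d. real random functions on $\mathcal T$ with*
$$
\|W^1(\tau)-W^1(\tau')\|_{\psi_1}\le C\sqrt{\max\{|\tau-\tau'|,\Gamma^{-1}\}/n}. \tag{B.2}
$$
*Let $\bar W$ be their average, form $\tilde W$ from them as in (2.2), and put $D=\tilde W-\Pi_*\bar W$. Then, for deterministic $\tau_N$,*
$$
|D(\tau_N)|=O_P\Big(\sqrt{\frac{\log N}{NG}}\Big),\qquad \|D\|_\infty=O_P\Big(\frac{\log N}{\sqrt{NG}}\Big).
$$

*Proof.* Fix $\tau$ and put $V_{j,s}=\Delta_jW^s(\tau)-\mathbb E\Delta_jW^s(\tau)$. The operator $\Delta_j$ annihilates constants and uses only nodes within $(G2^j)^{-1}$ of $\tau$. By (2.1), $\Gamma^{-1}\le2(G2^j)^{-1}$ for $j\le d+1$. Hence $\|V_{j,s}\|_{\psi_1}\le C(nG2^j)^{-1/2}$.

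The expectations cancel in $D$, so
$$
D(\tau)=\sum_{j=1}^{d+1}\sum_{s\in\mathcal S_j(\tau)}\frac{V_{j,s}}{|\mathcal S_j(\tau)|}-\sum_{s=1}^S\Big(\frac1S\sum_{j=1}^{d+1}V_{j,s}\Big).
$$
By (2.3), each machine appears exactly once in the first sum, so its terms are independent. For each $j$, their squared $\psi_1$-norms add up to at most
$$
\frac C{nG2^j|\mathcal S_j(\tau)|}\le\frac C{NG}.
$$
The second sum has $S$ independent terms whose squared norms add up to at most $C/(NG)$. Thus (A.2) gives
$$
P\Big(|D(\tau)|>C\frac{\sqrt{t\lambda}+t}{\sqrt{NG}}\Big)\le4e^{-t},
$$
which proves the first claim.

On each cell of generation $j_*$, the function $D$ is a polynomial of degree at most $r$. Its supremum there is at most $C$ times its maximum over $r+1$ equidistant interior points. There are $O(N)$ such points in all. A union bound with $t=2\log N$ proves the second claim. ∎

### B.2. Proof of Theorem 3.1

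Define $W^s,U^s$ for the sub-samples and $W_{or},U_{or}$ for the full sample as in Appendix A. By (A.3), no truncation occurs outside an event of probability at most $(S+1)e^{-c_0n}\to0$.

Put $R^s=W^s-U^s$ and $R_{or}=W_{or}-U_{or}$. Since $U_{or}=S^{-1}\sum_sU^s$ and $\mathbb EU^s=0$,
$$
\bar W-W_{or}=\mathbb EW^1+\frac1S\sum_s(R^s-\mathbb ER^s)-R_{or}.
$$
The first term is $O(S/N)$ by Lemma A.2. At each $\tau$, (A.4) gives $\|R^s\|_{\psi_1}\le Cn^{-3/4}$ and $\|R_{or}\|_{\psi_1}\le CN^{-3/4}$. By (A.2), the last two terms have $\psi_1$-norm at most $CS^{1/4}N^{-3/4}$. A union bound proves (3.1).

Next write
$$
\tilde\beta-\hat\beta_{or}=(\tilde\beta-\Pi_*\bar\beta)+\Pi_*(\bar\beta-\hat\beta_{or})+(\Pi_*-I)(\hat\beta_{or}-\beta)+(\Pi_*-I)\beta. \tag{B.3}
$$
We bound the four terms in turn.

1. In the absence of truncation, the first term equals $\tilde W-\Pi_*\bar W$. By (A.4), Lemma B.1 applies to each coordinate.
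2. For the second term use (3.1), with $r+1$ nodes for a single $\tau$ and $O(N)$ nodes for the supremum. Note that $S^{1/4}N^{-3/4}\le(NG)^{-1/2}$.
3. On a cell of generation 0 with left endpoint $\tau_0$, the third term is at most $C\sup_{|\tau-\tau_0|\le1/G}\|W_{or}(\tau)-U_{or}(\tau_0)\|$. By (A.4), this has $\psi_1$-norm at most $C(NG)^{-1/2}$. The maximum over the $G$ cells costs a factor $\log N$.
4. By (B.1), (2.1) and $\eta\ge2$, the fourth term is at most $C\{(SK)^{-\eta}+1/n\}$.

So (B.3) is $O_P(S/N+(SK)^{-\eta}+\ell_N/\sqrt{NG})$, with $\ell_N=\log N$ uniformly and $\ell_N=\sqrt{\log N}$ pointwise. Since $1/G\le C(\log N/K+n^{-1/2})$, this proves (3.2) and (3.3). ∎

The sufficiency in Corollary 3.3 follows at once.

### B.3. Proof of sufficiency in Theorem 3.5

By (3.5), $m/n\le v_N\le N^{-1/4}$ for large $N$. Put $z_0=Z(x_0)$ and $u=z_0/\|z_0\|$. We quote three published results, specialized to the assumptions of the theorem.

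**(F1)** Over a deterministic grid of $o(N^2)$ levels, $\max_\tau|z_0^\top(\bar\beta-\hat\beta_{or})(\tau)|=o_P(v_N)$. See VCC, Theorem 3.7, whose proof is a union bound over the grid.

**(F2)** The oracle error $e_{or}=z_0^\top\hat\beta_{or}-Q(x_0;\cdot)$ satisfies $\sup_{|\tau-\tau'|\le\delta_N}|e_{or}(\tau)-e_{or}(\tau')|=o_P(v_N)$ whenever $\delta_N\to0$. See Chao, Volgushev and Cheng (2017), Theorem 2.4 and Lemma A.3.

**(F3)** Let $\tilde J_\tau=\mathbb E[ZZ^\top f(Z^\top\gamma_N(\tau)|X)]$ and $k_\tau=u^\top\tilde J_\tau^{-1}\zeta_\tau(\gamma_N(\tau))$. Let $\mathbb P_n^s$ be the empirical measure of sub-sample $s$, and write
$$
u^\top(\hat\beta^s-\gamma_N)(\tau)=-(\mathbb P_n^s-P)k_\tau+R^s(\tau).
$$
With probability $1-O(N^{-2})$,
$$
\|R^s\|_\infty\le C\Big\{\frac{m^{1/4}(\log N)^{3/2}}{n^{3/4}}+\frac{\sqrt m(\log N)^2}n+\frac{c_m\log N}{\sqrt n}+\frac{c_m^2}{\sqrt m}\Big\}.
$$
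This is Theorem 5.2 of Chao, Volgushev and Cheng (2017), restated as Theorem S.6.2 of VCC. We take their $\kappa_n$ to be a large multiple of $\log N$; their factor $\tilde{\mathcal E}$ is $O(m^{-1/2})$ for B-splines.

Since $c_m\le\sqrt{m/n}$, the bound in (F3) is $O((n\Gamma)^{-1/2})$. Let $W^s(\tau)=-(\mathbb P_n^s-P)k_\tau+R^s(\tau)$, with $R^s$ replaced by zero if that bound fails. With probability tending to one, no replacement occurs.

Both $|Z^\top(\gamma_N(\tau)-\gamma_N(\tau'))|$ and the operator norm of $\tilde J_\tau^{-1}-\tilde J_{\tau'}^{-1}$ are at most $C(|\tau-\tau'|+c_m)$. Hence
$$
\mathbb E(k_\tau-k_{\tau'})^2\le C(|\tau-\tau'|+c_m).
$$
Also $|k_\tau|\le C\sqrt m$ and $c_m+m/n\le C/\Gamma$. Bernstein's inequality for bounded variables now gives (B.2).

Multiply (B.3) by $z_0^\top$, with $Q(x_0;\cdot)$ in place of $z_0^\top\beta$. By Lemma B.1, the first term is $O_P(v_N\log N/\sqrt G)$ uniformly and $O_P(v_N\sqrt{\log N/G})$ pointwise. By (2.1), these are $o_P(v_N)$ under the respective conditions on $K$. The second and third terms are $o_P(v_N)$ by (F1) and (F2). The fourth is at most
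$$
C\{(SK)^{-\eta}+\Gamma^{-\eta}\}\le C\{(SK)^{-\eta}+v_N^{\eta/2}(\log N)^{3\eta}\}=o(v_N),
$$
because $\eta>2$. ∎

## Appendix C. Proofs of the lower bounds and necessary conditions

### C.1. A class of test models

We use the design from the lower bounds of VCC. Let $X$ be uniform on $[0,1]$, and let $Z(x)$ be $\sqrt m$ times the $i$th unit vector on the $i$th of $m$ equal bins.

Fix a $C^\infty$ distribution function $F_0$ on $\mathbb R$ that increases strictly from 0 to 1 on $[0,1]$ and equals the identity on $\mathcal T$. We require $\bar f>\|F_0'\|_\infty$ and $\overline{f'}>\|F_0''\|_\infty$. In the model $P_g$, the conditional distribution function of $Y$ is $F_0+g$ on the first bin and $F_0$ elsewhere.

Call $g$ *admissible* if it is $C^\infty$, vanishes outside $\mathcal T$, and has $|g|_\eta\le\delta_0$ for a small constant $\delta_0\le1/4$. On $\mathcal T$, the quantile function in the first bin is $Q_g=(\mathrm{id}+g)^{-1}$. Differentiating $Q_g'=1/(1+g'\circ Q_g)$ shows that $|Q_g-\mathrm{id}|_\eta\le C\delta_0$. So $P_g\in\mathscr P$ when $m$ is fixed. For any $m$, it is a spline model of degree zero with $c_m=0$.

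**Proposition C.1.** *Let $n/m\ge N^\gamma$ for some $\gamma>0$, and put $v_N=\sqrt{m/N}$. There are $a,\kappa>0$ with the following property. For large $N$, let $\check Q$ be the real-valued output of any $K$-scheme, and put $e=\check Q-Q_g$. Each of the following events has $P_g$-probability at least $1/4$ for some admissible $g$.*

1. *$|e(\tau)-e(\tau')|\ge a(SK)^{-\eta}$, for suitable deterministic $\tau,\tau'$ with $|\tau-\tau'|\le(SK)^{-1}$.*
2. *$|e(\tau)-e(\tau')|\ge av_N\log N/\sqrt K$, for suitable deterministic $\tau,\tau'$ with $|\tau-\tau'|\le N^{-\kappa}$.*
3. *$\sup_{|\tau-\tau'|\le N^{-\kappa}}|e(\tau)-e(\tau')|\ge av_N(\log N)^{3/2}/\sqrt K$.*

Theorem 3.2 follows by taking $m$ fixed, $\gamma/2$ in place of $\gamma$, and $\check Q=\sqrt m\,\check\beta_1$, and by using the larger of the two terms in each bound.

### C.2. Information in sequentially chosen fits

In the test model, $\sqrt m\,\hat\beta_1^s(\tau)$ is the order statistic of rank $\lceil n_s\tau\rceil$ among the $n_s$ first-bin responses of machine $s$. It is zero if $n_s=0$.

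Give the scheme all covariates and all responses outside the first bin. Their law, like that of the scheme's randomization, does not depend on $g$. Transform the first-bin responses by $F_0$, so that they have distribution function $\mathrm{id}+g$ on $[0,1]$. Each query then reveals at most one order statistic. From now on, $P_g$ denotes the law of everything the scheme sees.

At the end, the values revealed on a machine divide $[0,1]$ into *gaps* $(y,y')$. Let $n_{yy'}$ be the number of that machine's transformed responses inside the gap. We ignore machines with no revealed value. There are at most $SK$ revealed values and at most $2SK$ gaps.

**Lemma C.2.** *For smooth $g_0,g$ vanishing outside $\mathcal T$, with $|g_0'|,|g'|\le1/4$,*
$$
\mathrm{KL}(P_{g_0}\|P_{g_0+g})\le2\,\mathbb E_{g_0}\Big[\sum_{\text{values}}g'(y)^2+\sum_{\text{gaps}}n_{yy'}\Big(\frac{g(y')-g(y)}{y'-y}\Big)^2\Big].
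$$

*Proof.* Condition on the side information and the randomization, and put $F=\mathrm{id}+g_0$. For fixed ranks, the joint density of the order statistics is a combinatorial constant times
$$
\prod_{\text{values}}F'(y)\prod_{\text{gaps}}\{F(y')-F(y)\}^{n_{yy'}}.
$$
Whether the scheme queries a given sequence of ranks is determined by the values at those ranks, through a rule that does not involve the model. Hence, for $|t|\le1$,
$$
\frac{dP_{g_0+tg}}{dP_{g_0}}=\prod_{\text{values}}\Big(1+t\frac{g'(y)}{F'(y)}\Big)\prod_{\text{gaps}}\Big(1+t\frac{g(y')-g(y)}{F(y')-F(y)}\Big)^{n_{yy'}}. \tag{C.1}
$$
Write this as $\prod_i(1+tz_i)$, with at most $N$ factors and $|z_i|\le1/3$. Its expectation is one for every such $t$, so $\mathbb E_{g_0}\sum_iz_i=0$. Now use $-\log(1+z)\le-z+z^2$ for $|z|\le1/3$, and $F'\ge3/4$. ∎

We next build a perturbation whose height is spread evenly over about $\log N$ scales. Put
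$$
L=\Big\lfloor\frac{\log_2(n/m)}{8\eta}\Big\rfloor\asymp\log N,\qquad H=2^{-L},\qquad \kappa=\frac\gamma{9\eta}.
$$
Then $H^{-2\eta}\le(n/m)^{1/4}$, and $2H\le N^{-\kappa}$ for large $N$. Fix a $C^\infty$ function $\varphi$ supported in $[-1,1]$ with $0\le\varphi\le\varphi(0)=1$, and define
$$
\Phi_x(y)=\frac1L\sum_{j=L+1}^{2L}\varphi(2^j(y-x)).
$$
This function equals one at $x$ and vanishes outside $[x-H/2,x+H/2]$. Let $\mathcal T_H$ be the set of $x$ for which this interval lies in $\mathcal T$.

Let $0<\epsilon\le v_NL^{3/2}$. Any sum $g$ of functions $\epsilon\Phi_x$ with $x\in\mathcal T_H$ and disjoint supports is admissible for large $N$, since
$$
|g|_\eta\le C\epsilon H^{-2\eta}\le CL^{3/2}(m/n)^{1/4}\to0 .
$$

**Lemma C.3.** *For such $\epsilon$, large $N$ and every admissible $g_0$,*
$$
\int_{\mathcal T_H}\mathrm{KL}(P_{g_0}\|P_{g_0+\epsilon\Phi_x})\,dx\le\frac{C\epsilon^2K}{v_N^2L^2}.
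$$

*Proof.* Let $\ell=y'-y>0$. As a function of $x$, the difference $\varphi(2^j(y'-x))-\varphi(2^j(y-x))$ has $L_2$-norm at most $C2^{-j/2}\min\{1,2^j\ell\}$. The sum of these bounds over $j\le2L$ is at most $C\min\{\sqrt\ell,\ell/H\}$. Therefore
$$
\int\Big(\frac{\Phi_x(y')-\Phi_x(y)}{\ell}\Big)^2dx\le\frac C{L^2\max\{\ell,H^2\}},\qquad \int\Phi_x'(y)^2dx\le\frac C{L^2H^2}.
$$

Divide $[0,1]$ into $H^{-2}$ equal intervals. Let $n^*$ be the largest number of transformed responses that any machine has in any one of them. Each such count is binomial with mean at most $5nH^2/(4m)$. Jensen's inequality applied to $e^{n^*}$ gives
$$
\mathbb E_{g_0}n^*\le\log(SH^{-2})+3nH^2/m\le CnH^2/m .
$$
A gap of length $\ell$ meets at most $3\max\{\ell,H^2\}/H^2$ of the intervals. Hence $n_{yy'}/\max\{\ell,H^2\}\le3n^*/H^2$.

The expectation in Lemma C.2 is taken under $P_{g_0}$, which does not depend on $x$. By Fubini's theorem, the integral is at most
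$$
\frac{C\epsilon^2SK}{L^2H^2}(1+\mathbb E_{g_0}n^*)\le\frac{C\epsilon^2SKn}{L^2m}=\frac{C\epsilon^2K}{v_N^2L^2}.\qquad∎
$$

### C.3. Proof of Proposition C.1

We start with a two-point argument. Suppose an admissible $g$ is supported in an interval $I\subset\mathcal T$ with left endpoint $\tau'$, and $g(x)=\epsilon$. Then $\tau=x+\epsilon$ lies in $I$, with $Q_g(\tau)=\tau-\epsilon$ and $Q_g(\tau')=\tau'$. So the increments of $Q_g$ and $Q_0$ between $\tau'$ and $\tau$ differ by $\epsilon$. If the total variation distance between $P_0$ and $P_g$ is at most $1/2$, then $|e(\tau)-e(\tau')|\ge\epsilon/2$ has probability at least $1/4$ under one of them.

Below, $a_0>0$ is a sufficiently small constant.

*Part 1.* Divide $\mathcal T$ into $2SK$ intervals of equal length $h$. Under $P_0$, one of them contains a revealed value with probability at most $1/2$. Let $x$ be its midpoint and take $g=a_0h^\eta\varphi(2(\cdot-x)/h)$, which is admissible. If no revealed value lies in this interval, the likelihood ratio (C.1) equals one. So the total variation distance is at most $1/2$.

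*Part 2.* Take $\epsilon=a_0v_NL/\sqrt K$. By Lemma C.3, some $x$ satisfies $\mathrm{KL}(P_0\|P_{\epsilon\Phi_x})\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$.

*Part 3.* A sequential scheme can concentrate on a perturbation that is present. We therefore measure information under a model in which it is absent. Changes of measure of this kind are familiar from bandit lower bounds (Kaufmann, Cappé and Garivier, 2016).

Take $\epsilon=a_0v_NL^{3/2}/\sqrt K$. Choose $B=\lfloor(\tau_U-\tau_L)/(2H)\rfloor$ non-overlapping intervals $I_1,\dots,I_B\subset\mathcal T$ of length $2H$. Independently, draw fair bits $\omega_l$ and points $x_l$ uniform on the middle half of $I_l$. Let
$$
g=\epsilon\sum_{l=1}^B\omega_l\Phi_{x_l}.
$$
Set $\hat\omega_l=1$ if the oscillation of $\check Q-\mathrm{id}$ over the rational points of $I_l$ is at least $\epsilon/2$, and $\hat\omega_l=0$ otherwise. The oscillation of $Q_g-\mathrm{id}$ on $I_l$ is zero if $\omega_l=0$ and at least $\epsilon$ if $\omega_l=1$. So $\hat\omega\ne\omega$ forces $e$ to oscillate by at least $\epsilon/2$ on some $I_l$. It suffices to show that $p:=P(\hat\omega=\omega)\le1/2$ under this prior.

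Draw an index $l$ uniformly, and draw $(\omega,x)$ from the prior conditioned on $\omega_l=0$. Generate the observations from $P_g$ to obtain a joint law $\mathbb Q_0$, or from $P_{g+\epsilon\Phi_{x_l}}$ to obtain a joint law $\mathbb Q_1$. Let $A=\{\hat\omega=\omega\}$, and let $\pi$ be the fraction of zeros in $\omega$. With $P$ and $\mathbb E$ referring to the original prior,
$$
\mathbb Q_0(A)=\mathbb E[2\pi\mathbf 1\{\hat\omega=\omega\}]\ge p-\mathbb E|2\pi-1|\ge p-B^{-1/2},
$$
$$
\mathbb Q_1(A)=\frac2B\sum_{l=1}^BP(\omega_l=1,\ \hat\omega\text{ and }\omega\text{ differ exactly in position }l)\le\frac2B .
$$
When $\omega_l=0$, the function $g$ does not depend on $x_l$. Integrating over $x_l$ and applying Lemma C.3 gives
$$
\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\frac2{BH}\,\mathbb E\int_{\mathcal T_H}\mathrm{KL}(P_g\|P_{g+\epsilon\Phi_x})\,dx\le Ca_0^2L .
$$
On the other hand, the data processing inequality gives
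$$
\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\ge\mathbb Q_0(A)\log\frac1{\mathbb Q_1(A)}-\log2\ge(p-B^{-1/2})\log\frac B2-\log2 .
$$
Since $\log B\sim L\log2$, we obtain $p\le1/2$ for small $a_0$ and large $N$. ∎

### C.4. Necessity in Corollary 3.3 and Theorem 3.5

*Conditions on $K$.* Put $K_0=(\log N)^3+v_N^{-1/\eta}/S$, and suppose that $K\gg K_0$ fails. Along a subsequence, $K\le K':=\lceil A_0K_0\rceil$ for a constant $A_0\ge1$. A $K$-scheme is also a $K'$-scheme.

Apply part 3 or part 1 of Proposition C.1 with $K'$, according to which term of $K_0$ is larger. Along some sequence of test models, with probability at least $1/4$, the error $e$ has an increment of size at least $c_0v_N$ over a distance at most $N^{-\kappa'}$, for some $\kappa'>0$.

The corresponding increments of the oracle error are uniformly $o_P(v_N)$. For fixed $m$ this follows from (A.3), (A.4) and a union bound. In the setting of Theorem 3.5 it is (F2), with the bin containing $x_0$ in the role of the first bin. So the process oracle rule fails. For the pointwise rule, use $(\log N)^2$ in $K_0$ and part 2 in place of part 3.

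*Condition on $S$.* As in VCC, the obstruction is the curvature of the quantile function. The midpoint $\tau_0$ of $\mathcal T$ is a node of every generation $j\ge1$, so $\tilde\beta(\tau_0)=\bar\beta(\tau_0)$.

Let $\chi\ge0$ be smooth, supported in $\mathcal T$ and equal to one near $\tau_0$. Start from data generated by $P_0$, and apply the increasing map
$$
y\mapsto y+a_0(y-\tau_0)^2\chi(y)
$$
to the first-bin responses. For small $a_0$, the new data follow $P_g$ for an admissible $g$.

Under this map, each local fit $y^s=\sqrt m\,\hat\beta_1^s(\tau_0)$ increases by $a_0(y^s-\tau_0)^2\chi(y^s)$. This increase is at least $c_0/n$ with probability at least $c_0$. For large $n$ this follows from the asymptotic normality of sample quantiles. For bounded $n$ it holds because $y^s$ has a positive density near $\tau_0$.

Suppose $S\ge\delta\sqrt N$ along a subsequence, for some $\delta>0$. By the law of large numbers, the average of the $y^s$ increases by at least $c_0^2/(2n)\ge c_0^2\delta/(2\sqrt N)$, with probability tending to one. The oracle fit increases by only $O_P(1/N)$. Hence $\bar\beta(\tau_0)-\hat\beta_{or}(\tau_0)$ cannot be $o_P(N^{-1/2})$ under both models. So $S=o(N^{1/2})$ is necessary for $\tilde\beta$ to satisfy either oracle rule. ∎
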